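# The Missing Curvature Term in the Compact First Evolution Equation for Optimal Control Computation

Claude

*Autonomous unpublished manuscript*

(2027.01)

*Abstract:* **The compact first evolution equation of Zhang, Liao and Qian was derived as the gradient flow of a squared optimality residual. The derivation omits the variation of the state transition matrix, and we ask what the published equation actually computes. We take a fixed terminal time, analytic data, a state-independent input matrix, a scalar gain, and a superlinear cost that is quadratic in the control. A convexity condition is also needed. It holds for convex running costs without terminal cost, and it allows nonconvex problems. With a free terminal state, the equation then decreases the original cost and converges to an extremal from every guess, avoiding saddles from almost every guess. The intended gradient flow can fail on the same problems. With affine terminal constraints and a controllability bound, convergence and saddle avoidance hold on any bounded set of guesses once the constraint weight and multiplier gain are large enough. Conversely, with any non-scalar gain, or with one bilinear term in the plant, the equation can reproduce any smooth flow on an invariant ball, even when the cost is a positive-definite quadratic form in the control.**

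## I. INTRODUCTION

The Variation Evolving Method (VEM) solves an Optimal Control Problem (OCP) by letting a guess evolve along a virtual variation time $\tau$ [1]-[3]. In the compact form of its first evolution equation [1], the states and costates are integrated exactly, while the control and the terminal multipliers evolve. No matrix is inverted and no inner problem is solved. The equation is presented as a descent for the squared residual of the optimality conditions. On that basis it is asserted to converge from arbitrary guesses, and it is classified as a Newton type method.

Two difficulties arise. First, a squared gradient norm may have local minima of positive value, as is known in chemical physics and in machine learning [4][5]. Second, the published equation is in general not the gradient flow of the residual. The costate variation in [1, Eq. (44)] holds the state transition matrix fixed, although for nonlinear dynamics this matrix depends on the control. Truncated residual gradients are familiar in learning [6][7], but this one does not seem to have been examined.

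We show that, for a natural class of nonconvex problems with fixed terminal time and state-independent input matrix, the second difficulty removes the first. Under Assumptions 1-3 below, with a scalar control gain and sufficiently large constraint gains, the published equation converges to an extremal and almost never to a saddle (Theorem 1). Restoring the missing term can destroy this property (Example 1). If the gain is not scalar, or if the input matrix depends on the state, the equation can contain arbitrary smooth dynamics (Theorem 2).

The closest convergence results are the following. Scagliotti [8] proves that the ordinary gradient flow converges to a critical point for driftless analytic systems and $H^1$ guesses. There the terminal condition is penalized, and it is recovered only in a $\Gamma$-limit. The recent analysis of Newton's method for OCPs in Ref. [9] is local. For inversion-free multiplier flows, Refs. [10][11] prove global convergence for strongly convex costs with affine constraints, and Ref. [11] leaves nonconvex costs and nonlinear constraints to future work. In finite dimensions, second-order points of nonconvex constrained problems can be computed by solving for least-squares multipliers at each step [12] or by nested Newton solves [13]. Theorem 1 concerns a single inversion-free flow in function space, with constraints that are nonlinear in the control. It gives convergence of the whole solution, exact feasibility in the limit at finite gain, and second-order optimality from almost every guess.

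Several tools are borrowed. The Lyapunov functional is the augmented Lagrangian of Di Pillo and Grippo [14], and the finite-length argument is that of Łojasiewicz and Simon [15]. Saddle avoidance is in the spirit of Ref. [16]. The use of Nash's embedding theorem to prove universality follows Tao [17].

Section II recalls the equation and two tools. Section III identifies the missing term and proves the theorems. Examples follow, and the relation to the classic iteration methods is reconsidered at the end.

## II. Preliminaries

### A. The compact equation

Fix the terminal time $T$, and consider

$$J=\varphi(x(T),T)+\int_0^T L(x,u,t)\,\mathrm dt,\qquad \dot x=f(x,u,t),\quad x(0)=x_0,\qquad g:=g_xx(T)-b=0. \tag{1}$$

Here $x\in\mathbb R^n$, $u\in\mathbb U=L^2(0,T;\mathbb R^m)$, and $g_x$ is a constant $q\times n$ matrix. The case $q=0$ means a free terminal state. With $H=L+\lambda^{\mathrm T}f$, each $\theta=(u,\pi)\in\mathbb U\times\mathbb R^q$ determines the state and the costate,

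$$\dot\lambda=-H_x,\qquad \lambda(T)=\varphi_x+g_x^{\mathrm T}\pi. \tag{2}$$

Let $\Phi$ be the transition matrix of $f_x$ along the trajectory. For $v\in\mathbb U$ put

$$\xi_v(t)=\int_0^t\Phi(t,\sigma)f_u(\sigma)v(\sigma)\,\mathrm d\sigma,\qquad Cv=g_x\xi_v(T). \tag{3}$$

Regard $J$ and $g$ as functions of $u$, so that $C=Dg$. Write $r=H_u$ and $\mathcal L=J+\pi^{\mathrm T}g$. The usual adjoint calculation gives

$$r=\nabla J+C^*\pi,\qquad F:=(r,g)=\nabla\mathcal L. \tag{4}$$

A prime always denotes $\partial/\partial\tau$. The compact equation for fixed terminal time [1, Eqs. (56), (58), (60), (61)] is

$$u'=-Kn_u,\qquad \pi'=-K_\pi Cr, \tag{5}$$

$$n_u=H_{uu}r+\bar L_{xu}^{\mathrm T}\xi_r+f_u^{\mathrm T}\int_t^T\Phi^{\mathrm T}(\sigma,t)\left(H_{ux}^{\mathrm T}r+\varphi_{xx}f_ur+\bar L_{xx}\xi_r\right)\mathrm d\sigma+C^*Wg. \tag{6}$$

Here $\bar L=\varphi_t+\varphi_x^{\mathrm T}f+L$, and $K$, $K_\pi$, $W$ are constant symmetric positive-definite matrices. The equation was intended to be a gradient flow of

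$$\bar J=\|r\|^2+g^{\mathrm T}Wg. \tag{7}$$

**Definition 1**: A point $\theta$ is an *extremal* if $F(\theta)=0$. An extremal is a *saddle* if $\langle\mathcal L_{uu}v,v\rangle<0$ for some $v\in\ker C$.

**Definition 2**: A subset of $\mathbb U\times\mathbb R^q$ is *negligible* if it is meagre and is null for every nondegenerate Gaussian measure.

### B. Two tools

**Lemma 1** (Łojasiewicz-Simon inequality [15][18]): Let $V$ be an analytic functional on a Hilbert space. Suppose that $\nabla V(\hat\theta)=0$ and that $D^2V(\hat\theta)$ is Fredholm. Then there are $c>0$ and $\beta\in(0,1/2]$ such that, near $\hat\theta$,

$$|V(\theta)-V(\hat\theta)|^{1-\beta}\le c\|\nabla V(\theta)\|. \tag{8}$$

**Lemma 2**: Let $\eta$ and $\omega$ be smooth vector fields on $\mathbb R^k$ with $\eta^{\mathrm T}\omega>0$ on a compact set $\mathbb S$. Then there is a smooth periodic vector function $Y$ such that $|Y|$ is constant and $DY^{\mathrm T}DY\,\eta=\omega$ on $\mathbb S$.

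**Proof**: Near $\mathbb S$, the matrix

$$\frac{\omega\omega^{\mathrm T}}{\eta^{\mathrm T}\omega}+I-\frac{\eta\eta^{\mathrm T}}{|\eta|^2}$$

is positive-definite and maps $\eta$ to $\omega$. Join it to $I$ by a cutoff function, and regard the result as a metric on a large torus. By Nash's theorem [19], every compact smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space. Hence the metric equals $D\psi^{\mathrm T}D\psi$ for a smooth periodic map $\psi$. Let $Y$ consist of the pairs $(\cos\psi_i,\sin\psi_i)$. ■

## III. The Dynamics of the Published Equation

### A. OCP definition

**Problem 1**: Minimize $J$ in Eq. (1) with

$$f=a(x,t)+B(t)u,\qquad L=\tfrac12u^{\mathrm T}R(t)u+p(t)^{\mathrm T}u+\ell(x,t). \tag{9}$$

**Assumption 1**: The functions $B$, $R$, $p$ are continuous, and $R=R^{\mathrm T}\succeq\alpha I$ with $\alpha>0$. For some complex neighborhood $\mathcal N$ of $\mathbb R^n$, the functions $a,\ell,\varphi,\varphi_t$ extend continuously to $\mathcal N\times[0,T]$ and are holomorphic in $x$. Trajectories exist on $[0,T]$ and are uniformly bounded on bounded subsets of $\mathbb U$. Finally, $J(u)/\|u\|\to+\infty$ as $\|u\|\to\infty$.

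**Assumption 2**: For all $x$ and $t$,

$$Q:=\ell_{xx}+\sum_i\varphi_{x_i}(a_i)_{xx}\succeq0,\qquad \varphi_{xx}(x,T)\succeq0. \tag{10}$$

**Assumption 3**: If $q>0$, there is a positive, continuous, nonincreasing function $\gamma$ with $\int_0^\infty\gamma=\infty$ and

$$\|C(u)^*y\|\ge\gamma(\|u\|)\,|y|\qquad (u\in\mathbb U,\ y\in\mathbb R^q). \tag{11}$$

**Remark 1**: Assumption 2 holds for every drift when $\varphi=0$ and $\ell$ is convex in $x$. It makes neither $J$ nor the feasible set convex.

Assumption 3 is a controllability condition of Hadamard type. It holds with constant $\gamma$ for mechanical systems $\ddot y=a_0(y,\dot y,t)+u$ with prescribed terminal state, provided the first derivatives of $a_0$ in $(y,\dot y)$ are bounded. The pendulum is an example. To see this, join zero to any terminal variation by a cubic polynomial, and read the control variation from the linearized equation. This gives a right inverse of $C(u)$ that is bounded uniformly in $u$.

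### B. The missing term

Define the self-adjoint operator $G=G(u)$ by

$$\langle Gv,\tilde v\rangle=\int_0^T\left(v^{\mathrm T}R\tilde v+\xi_v^{\mathrm T}Q\xi_{\tilde v}\right)\mathrm dt+\left.\xi_v^{\mathrm T}\varphi_{xx}\xi_{\tilde v}\right|_T. \tag{12}$$

For $\varphi=0$ this is the Gauss-Newton Hessian. Assumption 2 gives $G\succeq\alpha I$.

**Lemma 3**: For Problem 1 under Assumption 1,

$$n_u=Gr+C^*Wg,\qquad\text{whereas}\qquad \tfrac12\nabla_u\bar J=\mathcal L_{uu}r+C^*Wg. \tag{13}$$

The two operators differ by the curvature term

$$\langle(\mathcal L_{uu}-G)v,\tilde v\rangle=\int_0^T\sum_i(\lambda_i-\varphi_{x_i})\,\xi_v^{\mathrm T}(a_i)_{xx}\xi_{\tilde v}\,\mathrm dt. \tag{14}$$

**Proof**: Pair Eq. (6) with $v$ and exchange the integrals. For any $f$, this gives

$$\langle n_u-C^*Wg,v\rangle=\int_0^T\left\{v^{\mathrm T}H_{uu}r+\xi_r^{\mathrm T}\bar L_{xu}v+\xi_v^{\mathrm T}\left(H_{ux}^{\mathrm T}r+\varphi_{xx}f_ur+\bar L_{xx}\xi_r\right)\right\}\mathrm dt. \tag{15}$$

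Put $P(t)=\varphi_{xx}(x(t),t)$. For Problem 1,

$$H_{uu}=R,\qquad H_{ux}=0,\qquad \bar L_{xu}=PB,\qquad \bar L_{xx}=\dot P+Pa_x+a_x^{\mathrm T}P+Q.$$

The integrand is therefore $v^{\mathrm T}Rr+\xi_v^{\mathrm T}Q\xi_r+\frac{\mathrm d}{\mathrm dt}(\xi_v^{\mathrm T}P\xi_r)$, which proves the first identity. The second follows from Eq. (4). The classic second variation $\mathcal L_{uu}$ is Eq. (12) with $Q$ replaced by $H_{xx}=\ell_{xx}+\sum_i\lambda_i(a_i)_{xx}$. Subtracting gives Eq. (14). ■

Take the gains

$$K=\kappa I,\qquad W=wI,\qquad K_\pi=\kappa wI,\qquad \kappa,w>0. \tag{16}$$

Both computations in Ref. [1] use gains of this form. After rescaling $\tau$, Eq. (5) becomes

$$u'=-Gr-wC^*g,\qquad \pi'=-ws,\qquad s:=Cr. \tag{17}$$

**Lemma 4**: Under Assumption 1, the maps $J,g,r,C,G$ are analytic in $\theta$. They and their derivatives are bounded on bounded sets, and $\mathcal L_{uu}-R$ is compact. Moreover,

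$$Gr+wC^*g=R^2u+h(\theta), \tag{18}$$

where $h$ maps continuously into the continuous functions on $[0,T]$ and takes bounded sets to bounded equicontinuous sets.

**Proof**: Apply the analytic implicit function theorem to the integral form of the state equation. It shows that $u\mapsto x$ is analytic in the supremum norm. The functions $\lambda$ and $\Phi$ solve linear equations whose coefficients depend analytically on $x$, and Gronwall's inequality gives the bounds. The map $v\mapsto\xi_v$ is bounded into $H^1$, so it is compact in the supremum norm. Hence $\mathcal L_{uu}-R$ is compact.

Since $r=Ru+p+B^{\mathrm T}\lambda$, we have $h=R(p+B^{\mathrm T}\lambda)+B^{\mathrm T}\mu$, where

$$\dot\mu=-a_x^{\mathrm T}\mu-Q\xi_r,\qquad \mu(T)=\varphi_{xx}\xi_r(T)+wg_x^{\mathrm T}g.$$

Both $\lambda$ and $\mu$ depend continuously on $\theta$. On bounded sets they are bounded and uniformly Lipschitz in $t$. ■

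### C. Convergence

**Theorem 1**: Consider Problem 1 under Assumptions 1-3, with the gains (16). If $q=0$, let $\mathbb B=\mathbb U$. If $q>0$, let $\mathbb B$ be any bounded open subset of $\mathbb U\times\mathbb R^q$, and let $w$ exceed a threshold that depends on $\mathbb B$ and the problem. Then the following hold.

i) Every solution of Eq. (5) starting in $\mathbb B$ exists for all $\tau\ge0$, has finite length, and converges to an extremal. The states and costates converge uniformly in $t$. So does the control if the initial control is bounded.

ii) The initial conditions in $\mathbb B$ whose limit is a saddle form a negligible set.

iii) If $q=0$, the original cost $J$ decreases strictly along every nonconstant solution.

**Proof**: We work with Eq. (17) and the functional

$$V=J+\pi^{\mathrm T}g+\tfrac\rho2|g|^2+\tfrac12|s|^2. \tag{19}$$

The first aim is to show that each solution stays in a bounded set, on a neighborhood of which

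$$V'\le-\tfrac\alpha2\|F\|^2. \tag{20}$$

If $q=0$, then $V=J$ and $J'=-\langle r,Gr\rangle\le-\alpha\|r\|^2$. This proves iii) and Eq. (20), and boundedness follows from the growth of $J$. Steps 1-3 treat $q>0$.

*Step 1: a region that does not depend on $w$.* Put $\Lambda(\varrho)=\int_0^\varrho\gamma$, and define $N_1$ and $J_1$ by

$$\Lambda(N_1)=1+\sup_{\mathbb B}\big(|g|+\Lambda(\|u\|)\big),\qquad J_1=\sup_{\|u\|\le N_1}J.$$

Choose $N>N_1$ such that $J>J_1+2$ whenever $\|u\|=N$, and put $\delta=\gamma(N+1)^2$. Since $s=C\nabla J+CC^*\pi$, as long as $\|u\|\le N$ we have

$$|\pi|'\le w\Big(\sup_{\|u\|\le N}|C\nabla J|-\delta|\pi|\Big).$$

Derivatives of norms are understood almost everywhere. Thus $|\pi|\le N_\pi$, with $N_\pi$ independent of $w$. Let

$$\mathbb K=\{\|u\|\le N+1,\ |\pi|\le N_\pi+1\}.$$

*Step 2: dissipation on $\mathbb K$.* Write $s_u$ for the derivative of $s$ in $u$. Differentiation of Eq. (19) gives

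$$V'=-\langle r,Gr\rangle-2ws^{\mathrm T}g-\rho g^{\mathrm T}CGr-\rho w\|C^*g\|^2-s^{\mathrm T}s_u(Gr+wC^*g)-w\|C^*s\|^2.$$

Let $c_0$ bound $\|CG\|$, $\|s_uG\|$ and $2+\|s_uC^*\|$ on $\mathbb K$. Then

$$V'\le-\alpha\|r\|^2-\delta\rho w|g|^2-\delta w|s|^2+c_0\big(\rho|g|\|r\|+|s|\|r\|+w|s||g|\big).$$

Fix $\rho=4c_0^2/\delta^2$. Young's inequality yields

$$V'\le-\frac\alpha2\|r\|^2-\Big(\frac34\delta\rho w-\frac{c_0^2\rho^2}\alpha\Big)|g|^2-\Big(\frac34\delta w-\frac{c_0^2}\alpha\Big)|s|^2.$$

Hence Eq. (20) holds on $\mathbb K$ for all large $w$.

*Step 3: the solution stays in $\mathbb K$.* In this step $c$ denotes constants independent of $w$ and of the initial point in $\mathbb B$. As long as $\|u\|\le N$, Eqs. (11) and (17) give

$$|g|'\le c-w\gamma(\|u\|)\|C^*g\|,\qquad \|u\|'\le c+w\|C^*g\|,\qquad |s|'\le c+cw|g|-\delta w|s|. \tag{21}$$

The first two inequalities imply $(|g|+\Lambda(\|u\|))'\le c$. For large $w$ it follows that $\|u\|\le N_1$ up to the time $\tau_1=w^{-1/2}$.

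The first inequality also implies $|g|'\le c-\delta w|g|$. Together with the third, this gives

$$|g|+|s|\le c(1+w\tau)e^{-\delta w\tau}+c/w.$$

Since $\rho$ and $N_\pi$ do not depend on $w$, we obtain $|V-J|\le1$ for $\tau\ge\tau_1$ when $w$ is large. By Eq. (20),

$$J(\tau)\le V(\tau)+1\le V(\tau_1)+1\le J_1+2.$$

Therefore $\|u\|$ never reaches $N$. The solution is global by Lemma 4, and its closure lies in the interior of $\mathbb K$.

*Step 4: convergence.* Now let $q\ge0$, fix $w$, and allow the constants to depend on it. By Eq. (18),

$$u(\tau)=e^{-R^2\tau}u(0)-\int_0^\tau e^{-R^2(\tau-\sigma)}h(\theta(\sigma))\,\mathrm d\sigma. \tag{22}$$

The first term tends to zero. The integrals form a bounded equicontinuous family, by Lemma 4 and because $R$ is continuous with $R\succeq\alpha I$. Thus the orbit is precompact.

Eq. (20) gives $\int_0^\infty\|F\|^2\mathrm d\tau<\infty$. Hence $\theta(\tau_j)$ tends to an extremal $\hat\theta$ along some sequence $\tau_j\to\infty$, and $V$ decreases to $\hat V=V(\hat\theta)$.

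We have $\nabla V=(r+\rho C^*g+s_u^*s,\ g+CC^*s)$. Thus, on bounded sets,

$$\|\nabla V\|+\|\theta'\|\le c\|F\|. \tag{23}$$

The Hessian $\Sigma=D^2V(\hat\theta)$ is given, for $\zeta=(v,\nu)$, by

$$\langle\Sigma\zeta,\zeta\rangle=\langle\mathcal L_{uu}v,v\rangle+2\nu^{\mathrm T}Cv+\rho|Cv|^2+|s_uv+CC^*\nu|^2. \tag{24}$$

It is a compact perturbation of $\mathrm{diag}(R,I)$, so Lemma 1 applies.

If $V=\hat V$ at a finite time, the solution is stationary. Otherwise Eqs. (8), (20) and (23) give

$$\|\theta'\|\le-c\,\big((V-\hat V)^\beta\big)' \tag{25}$$

in a ball about $\hat\theta$. The length travelled in this ball after $\tau_j$ is at most $c(V(\tau_j)-\hat V)^\beta$, which for large $j$ is too small for the solution to leave it. The solution therefore has finite length and converges to $\hat\theta$. The uniform convergence follows from Lemma 4 and Eq. (22).

*Step 5: an expanding cone at a saddle.* Suppose that the limit $\hat\theta$ is a saddle. In Eq. (24), take $v$ from Definition 1 and $\nu=-(CC^*)^{-1}s_uv$. This shows that $\Sigma$ has a negative direction.

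Let $M=DF(\hat\theta)$, and let $A$ be the derivative of the vector field (17) at $\hat\theta$. Expanding Eqs. (20) and (23) at $\hat\theta$ gives

$$\langle\Sigma\zeta,A\zeta\rangle\le-\tfrac\alpha2\|M\zeta\|^2,\qquad \|\Sigma\zeta\|+\|A\zeta\|\le c\|M\zeta\|.$$

Since $\Sigma$ is self-adjoint with closed range, $|\langle\Sigma\zeta,\zeta\rangle|\le c\|\Sigma\zeta\|^2\le c_1\|M\zeta\|^2$. Define

$$E(\zeta)=\langle\Sigma\zeta,\zeta\rangle+\varepsilon\|\zeta\|^2,\qquad \mathcal C=\{E<0\}.$$

For small $\varepsilon>0$, the set $\mathcal C$ is a nonempty open symmetric cone. On it, both $\varepsilon\|\zeta\|^2$ and $|E(\zeta)|$ are at most $c_1\|M\zeta\|^2$.

The difference $\zeta$ of two solutions in a closed ball $U$ about $\hat\theta$ satisfies $\|\zeta'-A\zeta\|\le\varepsilon^2\|\zeta\|$, provided $U$ is small enough. While $\zeta\in\mathcal C$,

$$E'\le-\alpha\|M\zeta\|^2+c\varepsilon\|\zeta\|\|M\zeta\|+c\varepsilon^2\|\zeta\|^2\le(-\alpha+c\sqrt\varepsilon)\|M\zeta\|^2\le\frac{\alpha}{2c_1}E,$$

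where the last inequality holds for small $\varepsilon$. If both solutions stayed in $U$, a difference starting in $\mathcal C$ would stay in $\mathcal C$ and $E$ would tend to $-\infty$, which is impossible. Let $Z_U$ be the closed set of points whose forward orbits stay in $U$. We have shown that no difference of two points of $Z_U$ lies in $\mathcal C$.

*Step 6: negligibility.* By separability, the interiors of countably many such balls cover all saddles that occur as limits. Let $S_k$ be the time-$k$ map, $k=1,2,\dots$. The set in ii) lies in the countable union of the relatively closed sets $S_k^{-1}(Z_U)\subset\mathbb B$.

The derivative of $S_k$ is continuous and invertible. Given $\theta_0\in\mathbb B$, we may therefore choose a vector $e$, in any prescribed dense subspace, with $DS_k(\theta_0)e\in\mathcal C$. For distinct points $\theta$ and $\theta+\sigma e$ near $\theta_0$, we then have $S_k(\theta+\sigma e)-S_k(\theta)\in\mathcal C$. So, near $\theta_0$, the set $S_k^{-1}(Z_U)$ meets each line parallel to $e$ at most once. It is therefore nowhere dense.

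For a nondegenerate Gaussian measure, choose $e$ in the Cameron-Martin space. The conditional measures on these lines have no atoms, so the set is locally null. Separability completes the proof. ■

**Corollary 1**: In Theorem 1, fix all data except the continuous function $p$ and the target $b$. For a residual set of pairs $(p,b)$, every solution starting in $\mathbb B$ outside a negligible set converges exponentially to a strict local minimizer of Problem 1.

**Proof**: Changing $(p,b)$ preserves Assumptions 1-3 and adds a constant to $F$. Extremal controls are continuous. On the separable Banach space of continuous controls and multipliers, $F$ is a smooth Fredholm map of index zero, so its regular values form a residual set [20]. For the corresponding $(p,b)$, the derivative $DF$ is invertible at every extremal. This also holds in $\mathbb U\times\mathbb R^q$, because elements of its kernel are continuous.

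At an extremal that is not a saddle, the form $\mathcal L_{uu}$ on $\ker C$ is then nonnegative and has trivial kernel. As a compact perturbation of $R$, it is coercive, and the extremal is a strict local minimizer. Invertibility of $DF$ gives $|V-\hat V|\le c\|F\|^2$ nearby. Hence $V-\hat V$ decays exponentially by Eq. (20), and so does $\|\theta-\hat\theta\|$ by Eq. (25). ■

### D. Non-scalar gains and state-dependent inputs

Ref. [1] allows any positive-definite $K$ and general dynamics. A true gradient flow would tolerate both. For the published equation, either one permits arbitrary behavior.

**Theorem 2**: Let $X$ be a smooth vector field on $\mathbb R^d$ with a positively invariant closed ball $\mathbb D$. Consider either of the following settings.

a) The gain $K$ is any prescribed positive-definite matrix that is not a multiple of $I$, and the dynamics have the form (9).

b) The control is scalar, $K>0$ is arbitrary, and one term bilinear in a state and the control may be added to the dynamics (9).

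In each setting there is an OCP with smooth data, $q=0$, $\varphi=0$ and a convex quadratic running cost, with the following properties.

i) $J(u)=\frac12\langle u,Ru\rangle+\text{const}$ for a constant $R\succ0$. In particular, $u=0$ is the only extremal.

ii) There are a continuous affine map $\Pi:\mathbb U\to\mathbb R^d$ and a set $\mathbb O\subset\mathbb U$ with nonempty interior and $\Pi\mathbb O=\mathbb D$. The set $\mathbb O$ is positively invariant under Eq. (5), and $(\Pi u)'=X(\Pi u)$ on it.

**Proof**: Take $T=3$. Let $e_1,\dots,e_k$ be smooth orthonormal scalar functions with successive disjoint supports in $(0,1)$. Let $\beta_1,\beta_2\ge0$ be smooth functions of unit integral, supported in $(1,2)$ and $(2,3)$ respectively. With zero initial states, consider

$$\dot z_j=e_j(t)u,\qquad \dot y=\beta_1(t)Y(z),\qquad L=\tfrac12u^{\mathrm T}Ru+\tfrac12\beta_2(t)|y|^2, \tag{26}$$

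where $z=(z_1,\dots,z_k)\in\mathbb R^{mk}$ and $Y$ will come from Lemma 2. Since $|Y|$ is constant, i) holds and $r=Ru$.

From now on $z$ denotes its value $Zu$ at $t=1$. We have $ZZ^*=I$, and Eq. (12) gives $G=R+Z^*DY^{\mathrm T}DY\,Z$. With $K$ and $R$ acting on each block, Eq. (5) yields

$$z'=-K\big(R+DY^{\mathrm T}DY\big)Rz. \tag{27}$$

By adjoining contracting coordinates to $X$, we may assume that $d\ge2$ and that $m$ divides $d$.

*Case a).* Choose $R$ near $I$ and not commuting with $K$. The symmetric part $S$ of $RK^{-1}$ is then positive-definite, and its skew part is nonzero. Hence $\mathbb R^m$ has an $S$-orthonormal basis whose first two vectors satisfy $b_1^{\mathrm T}RK^{-1}b_2=-\sigma<0$. In this basis write $z_1=(\zeta,\zeta_\perp)\in\mathbb C\times\mathbb R^{m-2}$, and consider the oscillator

$$\zeta'=(\mathrm i\Omega+1-|\zeta|^2)\zeta,\qquad \zeta_\perp'=-\zeta_\perp. \tag{28}$$

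On its limit cycle $|\zeta|=1$, $\zeta_\perp=0$, we have $z_1^{\mathrm T}RK^{-1}z_1'=-\sigma\Omega$.

Let $\mathbb T$ be a thin tube $\{||\zeta|-1|\le\varepsilon,\ |\zeta_\perp|\le\varepsilon\}$. It is positively invariant for every $\Omega$. Take $k=1+d/m$, and let $\tilde X$ be the product of the field (28) and $X$. On $\mathbb S=\mathbb T\times\mathbb D$,

$$(Rz)^{\mathrm T}K^{-1}\tilde X\le-\sigma\Omega/2+c,$$

with $c$ independent of $\Omega>0$. For large $\Omega$, Lemma 2 applies to $\eta=Rz$ and $\omega=-K^{-1}\tilde X-R^2z$. Eq. (27) becomes $z'=\tilde X(z)$ on $\mathbb S$. Take $\mathbb O=Z^{-1}\mathbb S$ and $\Pi u=(z_2,\dots,z_k)$.

*Case b).* Take $R=1$ and $k=d$. Add the state

$$\dot\chi=e_2(t)z_1u-\beta_1(t)z_1z_2,\qquad \chi(0)=0,$$

and add $\Omega\beta_2(t)\chi$ to $L$. Since $z_1$ is constant on the support of $e_2$, we have $\chi=0$ on $[2,3]$ for every control. Thus $J$ is unchanged and $r=u$.

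The costate of $\chi$ equals $\Omega$ on $[0,2]$. The only change in Eq. (15) is therefore the term containing $H_{ux}$, which contributes $\Omega\langle e_2,r\rangle\langle e_1,v\rangle$. Consequently,

$$z'=-K\big(z+DY^{\mathrm T}DY\,z+\Omega(z_2,0,\dots,0)^{\mathrm T}\big).$$

Translate $X$ and $\mathbb D$ so that $z_1z_2<0$ on $\mathbb D$. Put $\eta=z$ and $\omega=-X/K-z-\Omega(z_2,0,\dots,0)^{\mathrm T}$. For large $\Omega$ we have $\eta^{\mathrm T}\omega>0$ on $\mathbb D$, and Lemma 2 gives $z'=X(z)$ there. Take $\mathbb O=Z^{-1}\mathbb D$, and let $\Pi$ be $Z$ followed by the inverse translation. ■

For instance, $X$ may be the Lorenz system on a large invariant ball. On the same problems, the true gradient flow of $\bar J/2$ is $u'=-KR^2u$, which converges exponentially.

**Corollary 2**: Let $q=0$. A constant positive-definite gain $K$ makes Eq. (5) converge from every guess, for every Problem 1 satisfying Assumptions 1 and 2, if and only if $K$ is a multiple of $I$.

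**Proof**: Sufficiency is Theorem 1. For necessity, apply case a) to a linear contraction $X$. Then Eq. (27) has a hyperbolic attracting cycle. Replace $\psi$ in Lemma 2 by a trigonometric polynomial that is close in $C^2$. The field (27) changes little in $C^1$ near the cycle, so the cycle persists. The norm $|Y|$ remains constant, and the problem now satisfies Assumptions 1 and 2. ■

## IV. Illustrative Examples

The first two examples use $T=3$, zero initial states, $K=1$, and the functions $e_1,\beta_1,\beta_2$ defined above.

**Example 1** (restoring the missing term destroys convergence): Let $q=0$ and

$$\dot z=e_1u,\qquad \dot y=-2\beta_1\cos z,\qquad L=\tfrac12u^2+\beta_2y.$$

Assumptions 1 and 2 hold, and $J=\frac12\|u\|^2-2\cos z$ with $z=\langle e_1,u\rangle$. The only extremal is $u=0$. Under both the published equation and the gradient flow of $\bar J/2$, the component of $u$ orthogonal to $e_1$ decays. The remaining component satisfies, respectively,

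$$z'=-(z+2\sin z)\qquad\text{and}\qquad z'=-(1+2\cos z)(z+2\sin z).$$

The published equation reaches the optimum from every guess. The corrected equation stalls at a zero of $1+2\cos z$, with positive residual, whenever the initial value satisfies $|z|\ge\arccos(-1/2)$.

**Example 2** (the threshold on $w$ cannot be dropped): Let

$$\dot z=e_1u,\qquad \dot y=\beta_1\psi(z),\qquad L=\tfrac12u^2,\qquad g=y(T),$$

where $\psi(z)=\int_0^{z-1}(1+\frac12\sin\Omega\sigma)\,\mathrm d\sigma$. Assumptions 1-3 hold with $\gamma=1/2$. Eq. (17) gives

$$z'=-z-\psi_z(\pi+w\psi),\qquad \pi'=-w\psi_z(z+\psi_z\pi).$$

The only equilibrium is $(z,\pi)=(1,-1)$. The Jacobian there has determinant $w^2$ and trace $\Omega/2-1-2w$. For $w<(\Omega-2)/4$ the optimum repels, and no nonconstant solution of this planar system converges.

**Example 3** (the terminal time must be fixed): Let $\dot x=u$, $L=\frac12u^2$ and $q=0$. Let $t_f$ be free, and take $\varphi=\varphi(t)$ with $\varphi_t=t-1+2\sin(t-1)$. In [1, Eqs. (63), (64)] the control $u=0$ is invariant, and

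$$t_f'=-k_{t_f}w_H\varphi_t\varphi_{tt},$$

where $k_{t_f}$ and $w_H$ are positive constants. This is the stalling equation of Example 1. So the convergence assertion of [1, Theorem 2] fails for free terminal time, even with linear dynamics.

## V. CONNECTIONS TO THE CLASSIC ITERATION METHODS

Take $q=0$. The Newton flow and its inversion-free version in Ref. [1] are

$$u'=-(D^2J)^{-1}\nabla J,\qquad u'=-D^2J\,\nabla J.$$

At a nondegenerate extremal their linearizations are $-I$ and $-(D^2J)^2$. Both flows are therefore attracted to saddles as well as to minima.

Under the hypotheses of Theorem 1, the published equation is instead $u'=-G\nabla J$. This is the gradient flow of the original cost in the metric $G^{-1}$. It belongs with the gradient method $u'=-\nabla J$ and with the Gauss-Newton flow $u'=-G^{-1}\nabla J$, which underlies the iterative linear-quadratic regulator [21]. Assumption 2 keeps $G$ positive where the true Hessian becomes singular, and this removes the spurious equilibria. A non-scalar gain can destroy the metric, because $KG$ need not be symmetric.

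For minimum-energy problems with terminal constraints, $G=I$. The substitution $\nu=\pi-wg$, of the kind used in Ref. [11], turns Eq. (17) into

$$u'=-\nabla_u\big(J+\nu^{\mathrm T}g+w|g|^2\big),\qquad \nu'=w^2CC^*g.$$

This is a primal-dual flow for the augmented Lagrangian, with the controllability Gramian as the dual gain.

## VI. Conclusion

The compact first evolution equation differs from the gradient flow of its residual by a curvature term. For fixed-time problems of the form (9) under Assumptions 1-3, with a scalar control gain, the omission produces a convergent method that avoids saddles from almost every guess. The result is global for a free terminal state. With terminal constraints, it holds on bounded sets of guesses at large gain. A non-scalar gain or a state-dependent input matrix can instead produce arbitrary smooth dynamics. The Brachistochrone computation of Ref. [1], which has a free terminal time and is nonlinear in the control, is not covered by these results.
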